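\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Sum of squares Lyapunov functions:\\ nonexistence in the plane and undecidability in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo asked whether a polynomial vector field that has a polynomial Lyapunov function must also have one, of any degree, whose two Lyapunov inequalities are certified by sums of squares (sos). We show that the answer is negative in every dimension $n\geq 2$. In particular, we give an explicit planar vector field with a Hurwitz linearization and a radially unbounded polynomial Lyapunov function for which no nonconstant polynomial $W$ makes $-\dot W$ sos. For $n\geq 3$, two common remedies can also fail, even when $\|x\|^2$ is a Lyapunov function: using a multiplier with positive definite top homogeneous component, and asking only for a local certificate. Both remedies always succeed for $n\leq 2$. Finally, we prove that in every sufficiently large dimension, existence of an sos Lyapunov function is undecidable among vector fields of degree at most $13$ with rational coefficients for which $\|x\|^2$ already proves global exponential stability. When an sos Lyapunov function exists for such a system, its minimum degree admits no computable bound.
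\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial map with $f(0)=0$, and consider the differential equation
\begin{equation}\label{eq:ode}
\dot x=f(x).
\end{equation}
In this paper, a \emph{Lyapunov function} for (\ref{eq:ode}) is a radially unbounded polynomial $V$ such that
\begin{equation}\label{eq:lyap}
V(x)>0\quad\mbox{and}\quad \dot V(x)=\langle\nabla V(x),f(x)\rangle<0\qquad\forall x\neq0.
\end{equation}
Such a function proves that the origin is globally asymptotically stable (GAS). Since the work of Parrilo~\cite{Parrilo}, the standard way to compute one has been to impose the conditions
\begin{equation}\label{eq:sos}
V\ \mbox{sos}\quad\mbox{and}\quad-\dot V\ \mbox{sos},
\end{equation}
where ``sos'' stands for ``sum of squares of polynomials''. We call a Lyapunov function satisfying both conditions in (\ref{eq:sos}) an \emph{sos Lyapunov function}. For each degree of $V$, these conditions form a semidefinite program (SDP). If it yields no Lyapunov function, one raises the degree and tries again.

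Not every nonnegative polynomial is sos. However, a system with one Lyapunov function has very many, and only one of them needs to satisfy (\ref{eq:sos}). Ahmadi and Parrilo asked whether this freedom is always enough.

\medskip
\noindent{\bf Problem 1} (\cite{AP}){\bf .} If (\ref{eq:ode}) has a Lyapunov function, must it have an sos Lyapunov function of some degree?
\medskip

They proved that it must in two cases. In the first, $f$ and $V$ are homogeneous. In the second, $n=2$ and the top homogeneous component of $V$ is positive definite, a condition that they regarded as a slight strengthening of radial unboundedness. They left the general case open, and they pointed out that one can also try to certify (\ref{eq:lyap}) after multiplying by a polynomial such as $\|x\|^{2k}$.

\subsection{Contributions}

We settle Problem~1 in every dimension, together with two of its variants. Call a polynomial $\sigma$ a \emph{nondegenerate multiplier} if it is nonnegative and its top homogeneous component is positive definite. Examples are $1$, $\|x\|^{2k}$, and $(1+\|x\|^2)^k$.

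\begin{theorem}\label{thm:main}
Let $\mathcal F_n$ be the set of polynomial vector fields on $\R^n$ that have a Lyapunov function.
\begin{enumerate}
\item[(a)] Every $f\in\mathcal F_n$ has an sos Lyapunov function if and only if $n=1$.
\item[(b)] Every $f\in\mathcal F_n$ has a Lyapunov function $W$ and a nondegenerate multiplier $\sigma$ with $-\sigma\dot W$ sos if and only if $n\leq2$.
\item[(c)] Every $f\in\mathcal F_n$ has a nonconstant analytic germ $W$ at the origin with $-\dot W$ a sum of squares of analytic germs if and only if $n\leq 2$.
\end{enumerate}
\end{theorem}

The most delicate case is $n=2$ in part (a), which we treat in Section~\ref{sec:planar} (Theorem~\ref{thm:planar}). It shows that the extra assumption in the planar theorem of~\cite{AP} cannot be relaxed to radial unboundedness.

In Section~\ref{sec:higher}, we attach to each nonnegative polynomial $p$ in $n-1$ variables a vector field on $\R^n$ with Lyapunov function $\|x\|^2$. This field has an sos Lyapunov function exactly when $p$ is sos (Theorem~\ref{thm:embed}). Thus every failure of the sos relaxation for polynomials gives a failure for stability analysis at all degrees. A local version of the construction yields part (c) (Theorem~\ref{thm:local}). The counterexamples needed for Theorem~\ref{thm:main} are explicit, have integer coefficients, and can be checked by hand.

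One may then hope for a test that tells which systems with a Lyapunov function have an sos one. In Section~\ref{sec:undec}, we show that no such test exists.

\begin{theorem}\label{thm:undec}
Let $\mathcal E_n$ be the set of polynomial vector fields on $\R^n$ of degree at most $13$, with rational coefficients, that satisfy $\langle x,f(x)\rangle\leq-\|x\|^2$ for all $x$. For every sufficiently large $n$, it is undecidable whether a given $f\in\mathcal E_n$ has an sos Lyapunov function. Moreover, among those $f\in\mathcal E_n$ that have one, its minimum degree is not bounded by any computable function of the bit size of $f$.
\end{theorem}

Stability is not in question in this theorem. Every system in $\mathcal E_n$ has the Lyapunov function $\|x\|^2$ and obeys $\|x(t)\|\leq e^{-t}\|x(0)\|$.

\subsection{Related literature}

The closest negative result that we know of is the example in~\cite{APcdc} of a planar system that has a quadratic Lyapunov function but needs degree four to satisfy (\ref{eq:sos}). There are also GAS systems with no polynomial Lyapunov function at all~\cite{BR,AKP}, including homogeneous ones~\cite{LF} and globally exponentially stable ones~\cite{ZZG}. These do not meet the hypothesis of Problem~1. For exponentially stable systems on bounded regions, the converse theorems in~\cite{PP,ZZG} produce a $V$ that is sos, but they do not address an sos certificate for $-\dot V$.

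Korda~\cite{Korda} recently proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu, and Liu~\cite{SLL} proved the same for GAS of homogeneous cubic fields. We obtain Theorem~\ref{thm:undec} by a reduction from the latter problem, using the rational Lyapunov functions of Ahmadi and El Khadir~\cite{AE}.

Our algebraic obstructions have classical sources. One is the Motzkin polynomial~\cite{Rsurvey}. Another is the fact that $x_1$ is nonnegative but not sos on the cusp $x_2^2=x_1^3$. Obstructions on cubic curves were transferred to the plane by Stengle~\cite{Stengle}. The degree function of Section~\ref{sec:planar} is of the type introduced by MacLane~\cite{MacLane} and used in real algebra by Mondal and Netzer~\cite{MN}. The local obstruction of Section~\ref{sec:local} is a ``bad point''; see~\cite{Benoist} for the history of this notion. What we add is dynamics that force such an obstruction to appear in $-\dot W$ for \emph{every} candidate $W$.

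\section{Preliminaries}\label{sec:prelim}

A \emph{form} is a homogeneous polynomial, and a function is \emph{positive definite} if it is positive away from the origin. The \emph{top} (resp.\ \emph{lowest}) \emph{homogeneous component} of a nonzero polynomial (resp.\ power series) is the sum of its terms of largest (resp.\ smallest) degree. The zero polynomial counts as sos. For an auxiliary vector field $g$, we write $L_gW=\langle\nabla W,g\rangle$. We will use three standard facts.

\begin{lemma}\label{lem:sign}
If the origin is GAS, $W(0)=0$, and $\dot W\leq0$ on $\R^n$, then $W\geq0$ on $\R^n$. The same holds with ``on $\R^n$'' replaced by ``near the origin'' in both places.
\end{lemma}
\begin{proof}
Along each trajectory, $W$ is nonincreasing and tends to $0$. In the local case, stability keeps trajectories that start near the origin inside the region where $\dot W\leq 0$.
\end{proof}

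\begin{lemma}\label{lem:coeff}
Let $A$ be a real polynomial ring. If an element of $A[r]$ is sos and has degree at most $\nu$ in $r$, then its coefficient of $r^\nu$ is sos. The lowest nonzero coefficient of a sum of squares in $A[[r]]$ is sos.
\end{lemma}
\begin{proof}
Let $j$ be the largest (resp.\ smallest) power of $r$ occurring in the elements being squared. The coefficient of $r^{2j}$ in the sum is a nonzero sos, and no larger (resp.\ smaller) power occurs.
\end{proof}

Define
\[
M_0(z)=z_1^4z_2^2+z_1^2z_2^4+1,\qquad M(z)=M_0(z)-3z_1^2z_2^2 .
\]
The Motzkin polynomial $M$ is nonnegative by the arithmetic-geometric mean (AM-GM) inequality.

\begin{lemma}\label{lem:motzkin}
If $\alpha,\beta\in\R$ and $\alpha M_0+\beta z_1^2z_2^2$ is sos, then $\beta\geq0$. In particular, $M$ is not sos.
\end{lemma}
\begin{proof}
The exponents of the polynomials being squared lie in half the Newton polygon of $M_0$; see~\cite{Rsurvey}. So only $1$, $z_1z_2$, $z_1^2z_2$, and $z_1z_2^2$ can occur in them. Hence $\beta$ is the sum of the squares of their coefficients of $z_1z_2$.
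\end{proof}

\section{A planar system with no SOS Lyapunov function}\label{sec:planar}

The planar theorem of~\cite{AP} rests on the following result, which also shows how little room there is for a counterexample.

\begin{theorem}[{Scheiderer, \cite[Cor.~3.12]{Sch}}]\label{thm:sch}
If $p$ and $q$ are ternary forms, with $p$ nonnegative and $q$ positive definite, then $pq^k$ is sos for some $k$.
\end{theorem}

By homogenizing, we see that $(1+\|x\|^2)^k(-\dot V)$ is sos for some $k$ whenever $V$ is a Lyapunov function in the plane. Any obstruction must therefore be sought at infinity. Ours lies along the two ends of a cuspidal cubic. Let
\[
u=x_2^2-x_1^3,\qquad P=1+x_1^2+x_1u^4+u^6 .
\]

\begin{theorem}\label{thm:planar}
The vector field
\begin{equation}\label{eq:planar}
\begin{array}{lll}
\dot x_1&=&2x_1x_2u^3-2x_1P,\\[2pt]
\dot x_2&=&3x_1^3u^3-3x_2P
\end{array}
\end{equation}
has linearization $\mathrm{diag}(-2,-3)$ at the origin. It admits the Lyapunov function
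\[
V=x_1^2+u^2+u^{12},
\]
which satisfies $\dot V\leq-\frac12V$. However, there is no nonconstant polynomial $W$ for which $-\dot W$ is sos.
\end{theorem}

The first terms in (\ref{eq:planar}) move the state along the level curves of $u$. Their purpose is to force every $W$ with $\dot W\leq 0$ to behave like a power of $u$ in a thin region around the cusp. In that region $-\dot W$ then inherits the term $x_1u^4$ of $P$, which squares cannot produce.

To describe the region, fix real numbers $t,s\neq0$. For large $\lambda>0$, let
\[
\gamma_\lambda=\gamma_\lambda(t,s)=\Big(\lambda^2t^2,\ \lambda^3t^3\sqrt{1+\lambda^{-5}t^{-6}s}\Big).
\]
At this point we have
\begin{equation}\label{eq:gamma}
x_1=\lambda^2t^2,\qquad x_2=\lambda^3(t^3+o(1)),\qquad u=\lambda s.
\end{equation}
Here and below, $o(1)$ refers to the limit $\lambda\to\infty$ with $(t,s)$ fixed.

\begin{lemma}\label{lem:leading}
For every nonzero $W\in\R[x_1,x_2]$, there is a nonzero form $W^*(t,s)$, of some degree $d$, such that for all $t,s\neq 0$,
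\begin{equation}\label{eq:lead}
W(\gamma_\lambda)=\lambda^d\big(W^*(t,s)+o(1)\big).
\end{equation}
No monomial of $W^*$ has degree exactly one in $t$, and $d>0$ if $W$ is nonconstant. Moreover, the derivative of $W$ along (\ref{eq:planar}) satisfies
\begin{equation}\label{eq:leaddot}
\dot W(\gamma_\lambda)=\lambda^{d+6}\big(DW^*(t,s)+o(1)\big),
\end{equation}
where
\[
D=(t^3s^3-b)\,t\frac{\partial}{\partial t}-6b\,s\frac{\partial}{\partial s},\qquad b=s^4(t^2+s^2).
\]
\end{lemma}

\begin{proof}
Using $x_2^2=x_1^3+u$, write $W$ as a linear combination, with nonzero coefficients, of distinct products $x_1^ax_2^\epsilon u^j$ with $a,j\geq0$ and $\epsilon\in\{0,1\}$. By (\ref{eq:gamma}), the value of such a product at $\gamma_\lambda$ is
\[
\lambda^{i+j}(t^is^j+o(1)),\qquad i=2a+3\epsilon .
\]
The map $(a,\epsilon)\mapsto i$ is injective and omits the value $1$. Let $d$ be the largest value of $i+j$ that occurs. Let $W^*$ be the corresponding linear combination of the monomials $t^is^j$ with $i+j=d$. These monomials are distinct, so $W^*\neq0$. This gives (\ref{eq:lead}) and the two claims that follow it.

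Next, direct differentiation gives
\begin{equation}\label{eq:udot}
\dot u=2x_2\dot x_2-3x_1^2\dot x_1=-6uP.
\end{equation}
Since $P(\gamma_\lambda)=\lambda^6(b+o(1))$, at the point $\gamma_\lambda$ we have
\[
\frac{\dot x_1}{x_1}=2\lambda^6(t^3s^3-b+o(1)),\quad
\frac{\dot x_2}{x_2}=3\lambda^6(t^3s^3-b+o(1)),\quad
\frac{\dot u}{u}=-6\lambda^6(b+o(1)).
\]
So the time derivative of $x_1^ax_2^\epsilon u^j$ at $\gamma_\lambda$ is $\lambda^{i+j+6}(D(t^is^j)+o(1))$. Summing gives (\ref{eq:leaddot}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
The linearization can be read off from (\ref{eq:planar}). The polynomial $V$ vanishes only if $x_1=u=0$, that is, only at the origin. A bound on $V$ bounds $x_1$ and $u$, and hence also $x_2$. So $V$ is positive definite and radially unbounded.

We next bound $P$ from below. If $x_1\geq0$, then $x_1u^4\geq0$. If $x_1<0$, then $|x_1|^3\leq u$, and AM-GM gives $|x_1|u^4\leq u^{13/3}\leq\frac{13}{18}u^6+\frac5{18}$. In both cases,
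\begin{equation}\label{eq:P}
P\geq\tfrac12+x_1^2.
\end{equation}
By (\ref{eq:udot}),
\[
\dot V=4x_1^2x_2u^3-P\,(4x_1^2+12u^2+72u^{12}).
\]
Since $|x_2|\leq|x_1|^{3/2}+|u|^{1/2}$, another use of AM-GM yields
\[
4|x_2u^3|\leq4|x_1|^{3/2}|u|^3+4|u|^{7/2}\leq(3x_1^2+u^{12})+4(u^2+u^{12}).
\]
Together with (\ref{eq:P}), this gives
\[
\dot V\leq-P\,(x_1^2+8u^2+67u^{12})\leq-\tfrac12V.
\]

Now suppose that $W$ is nonconstant and $-\dot W$ is sos. We may assume that $W(0)=0$, so $W\geq0$ by Lemma~\ref{lem:sign}. By Lemma~\ref{lem:leading} and continuity, $W^*\geq0$ and $DW^*\leq0$ on $\R^2$. Let $ct^i$ be the leading term of the univariate polynomial $W^*(t,1)$. Then $c>0$ and $i$ is even. If $i>0$, the leading term of $(DW^*)(t,1)$ is $ic\,t^{i+3}$. This has odd degree, which contradicts $DW^*\leq0$. Hence $i=0$, and
\[
W^*=cs^d,\qquad -DW^*=6cd\,s^{d+4}(t^2+s^2),\qquad cd>0.
\]

Write $-\dot W=\sum_lq_l^2$ with all $q_l\neq0$, and let $e$ be the largest degree of the forms $q_l^*$. Apply (\ref{eq:lead}) to each $q_l$ and compare with (\ref{eq:leaddot}). We find that $2e=d+6$ and
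\[
\sum_{l:\ \deg q_l^*=e}(q_l^*)^2=6cd\,s^{d+4}(t^2+s^2).
\]
The right side has degree two in $t$, so each $q_l^*$ on the left has degree at most one in $t$. By Lemma~\ref{lem:leading}, it has no term of degree exactly one in $t$. Thus the left side does not depend on $t$, which is a contradiction.
\end{proof}

\begin{remark}
The top homogeneous component of $V$ is $x_1^{36}$, so the hypothesis of the planar theorem of~\cite{AP} fails on a single line. Taking $W=(1+V)^{k+1}$ shows that $(1+V)^k(-\dot V)$ is not sos for any $k$. Thus the affine form of Theorem~\ref{thm:sch} does not extend to multipliers that are only assumed to be strictly positive and radially unbounded.
\end{remark}

\section{Multipliers and local certificates in higher dimensions}\label{sec:higher}

With more variables, we can prescribe the obstruction while keeping $\|x\|^2$ as a Lyapunov function. We state the mechanism in the generality needed for Section~\ref{sec:undec}. Split the state as $x=(r,z,w)\in\R\times\R^m\times\R^l$, and consider polynomial systems of the form
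\begin{equation}\label{eq:general}
\begin{array}{lll}
\dot r&=&-r^3p(z,w)-rB(z,w),\\[2pt]
\dot z&=&r^2\|z\|^{2e}z-z,\\[2pt]
\dot w&=&r^2q(z)g(w)-w.
\end{array}
\end{equation}
Here $p$, $q$, and $B$ are scalar, $g$ is a vector field on $\R^l$, and $e$ is a positive integer such that $2e$ exceeds the degrees of $p$ and $q$ in $z$. When $r$ is large, the second equation pushes $z$ outward so quickly that the leading coefficient in $r$ of a nonincreasing polynomial cannot depend on $z$.

We allow $l=0$. In that case the set $X$ below is a point and $G$ is a positive constant.

\begin{lemma}\label{lem:key}
Suppose that the origin is GAS for (\ref{eq:general}). Let $X\subseteq\R^l$ be nonempty and forward invariant under both $\dot w=g(w)$ and $\dot w=-w$. Let $W$ be a polynomial that is nonconstant on the subspace $\{w=0\}$, and suppose that $-\sigma\dot W$ is sos for a nondegenerate multiplier $\sigma$. Then there are an integer $k\geq1$ and a polynomial $G(w)$, nonnegative and not identically zero on $X$, such that for each $w\in X$,
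\begin{equation}\label{eq:key}
k\,p(z,w)\,G(w)-q(z)\,L_gG(w)\quad\mbox{is sos in }z.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot W\leq0$ because $\sigma>0$ on a dense set. Normalize $W(0)=0$, so that $W\geq0$ by Lemma~\ref{lem:sign}. By invariance, if a polynomial in $w$ vanishes on $X$, then so do its derivatives along $g(w)$ and $-w$. View $W$ as a polynomial in $(r,z)$ with coefficients in $\R[w]$. Terms whose coefficients vanish on $X$ then contribute nothing to $W$ or $\dot W$ at points with $w\in X$. We work only at such points and discard these terms.

Since $0$ lies in the closure of $X$ and $W(r,z,0)$ is nonconstant, some term involving $r$ or $z$ remains. Write what remains as $\sum_{j\leq k}r^jW_j(z,w)$ with $W_k\neq0$. For $w\in X$, the polynomial $-\dot W$ has degree at most $k+2$ in $r$, and its coefficient of $r^{k+2}$ is
\begin{equation}\label{eq:topcoeff}
kpW_k-\|z\|^{2e}\langle z,\nabla_zW_k\rangle-qL_gW_k .
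\end{equation}
Letting $r\to\infty$ shows that $W_k$ and (\ref{eq:topcoeff}) are both nonnegative on $\R^m\times X$.

Let $U$ be the top homogeneous component of $W_k$ with respect to $z$, and let $i$ be its degree in $z$. Then $U$ is nonnegative and not identically zero on $\R^m\times X$. By the choice of $e$, the polynomial (\ref{eq:topcoeff}) has degree at most $i+2e$ in $z$, and its component of that degree is $-i\|z\|^{2e}U$. Nonnegativity forces $i=0$. Thus $W_k=G(w)$. Since some remaining term involves $r$ or $z$, we also get $k\geq1$.

Finally, the leading coefficient of $\sigma$ as a polynomial in $r$ is a positive constant, namely the value of its top homogeneous component at $(1,0,0)$. Fixing $w\in X$ and applying Lemma~\ref{lem:coeff} to $-\sigma\dot W$ gives (\ref{eq:key}).
\end{proof}

\begin{theorem}\label{thm:embed}
Let $p$ be a nonnegative polynomial in $z\in\R^{n-1}$, and let $e$ be a positive integer with $2e>\deg p$. The vector field
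\begin{equation}\label{eq:embed}
\dot r=-r-r\|z\|^{2e+2}-r^3p(z),\qquad \dot z=-z+r^2\|z\|^{2e}z
\end{equation}
has the Lyapunov function $V=r^2+\|z\|^2$, with $\dot V\leq-2V$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p$ is sos;
\item[(ii)] the vector field has an sos Lyapunov function;
\item[(iii)] $-\sigma\dot W$ is sos for some nonconstant polynomial $W$ and some nondegenerate multiplier $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $-\dot V=2V+2r^4p(z)$. This proves the first claim and shows that (i) implies (ii). Clearly (ii) implies (iii). If (iii) holds, then Lemma~\ref{lem:key} with $l=0$ and $q=0$ shows that a positive multiple of $p$ is sos.
\end{proof}

\begin{example}\label{ex:motzkin}
For every $n\geq3$, the system
\[
\dot r=-r-r\|z\|^{10}-r^3M(z),\qquad\dot z=-z+r^2\|z\|^8z
\]
satisfies $\|x(t)\|\leq e^{-t}\|x(0)\|$. Yet $-\sigma\dot W$ is not sos for any nonconstant polynomial $W$ and any nondegenerate multiplier $\sigma$. Some restriction on $\sigma$ is unavoidable here, because Artin's theorem always provides a multiplier tailored to $-\dot V$.
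\end{example}

\subsection{Local certificates}\label{sec:local}

In regional analysis, the second condition in (\ref{eq:sos}) is commonly replaced by an identity
\begin{equation}\label{eq:putinar}
-\dot W=\sigma_0+\sum_i\sigma_ih_i,
\end{equation}
where the $\sigma_i$ are sos and the $h_i$ are polynomials with $h_i(0)>0$. For instance, the $h_i$ may define balls, boxes, or sublevel sets of $W$, or be products of such constraints. Each $\sqrt{h_i}$ is analytic at the origin, so (\ref{eq:putinar}) makes $-\dot W$ a sum of squares of analytic germs. The next theorem excludes all such identities, however small the region.

\begin{theorem}\label{thm:local}
Let $n\geq3$ and $x=(r,z)\in\R\times\R^{n-1}$. The vector field
\begin{equation}\label{eq:local}
\begin{array}{lll}
\dot r&=&-r^7\big(z_1^4z_2^2+z_1^2z_2^4-3r^4z_1^2z_2^2+r^{12}\big)-r\|z\|^{10},\\[2pt]
\dot z&=&\big(r^2\|z\|^8-\|z\|^{10}\big)z
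\end{array}
\end{equation}
has the Lyapunov function $\|x\|^2$. Let $W$ be a nonconstant analytic germ at the origin, and let $\sigma$ be an analytic germ whose lowest homogeneous component is positive definite (for example, $1$ or $\|x\|^{2k}$). Then $-\sigma\dot W$ is not a sum of squares of analytic germs.
\end{theorem}

\begin{proof}
The first equation reads $\dot r=-r^{19}M(z/r^2)-r\|z\|^{10}$. Hence the derivative of $\frac12\|x\|^2$ is the polynomial $-r^{20}M(z/r^2)-\|z\|^{12}$. It is negative when $z\neq0$ and equals $-r^{20}$ when $z=0$. This proves the first claim.

Suppose that $-\sigma\dot W$ is a sum of squares of analytic germs, and normalize $W(0)=0$. Near the origin we have $\dot W\leq0$, and so $W\geq0$ by Lemma~\ref{lem:sign}. The substitution $z=r^2\zeta$ defines an injective ring homomorphism $\R[[r,z]]\to\R[\zeta][[r]]$. It turns (\ref{eq:local}) into
\[
\dot r=-r^{19}\big(M(\zeta)+r^2\|\zeta\|^{10}\big),\qquad
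\dot\zeta=r^{18}\big(\|\zeta\|^8+2M(\zeta)+r^2\|\zeta\|^{10}\big)\zeta .
\]
We can write $W=r^kG(\zeta)+O(r^{k+1})$, where $k\geq1$ and $G$ is a nonzero polynomial. Then
\[
-\dot W=r^{k+18}\Big[kMG-\big(\|\zeta\|^8+2M\big)\langle\zeta,\nabla G\rangle\Big]+O(r^{k+19}).
\]
Letting $r\downarrow0$ with $\zeta$ fixed shows that $G$ and the bracket are nonnegative on $\R^{n-1}$. If $G$ had degree $i>0$ and top homogeneous component $U\geq0$, the top homogeneous component of the bracket would be $-i\|\zeta\|^8U$, which is impossible. So $G$ is a positive constant.

If the lowest homogeneous component of $\sigma$ has degree $\nu$, then $\sigma(r,r^2\zeta)=cr^\nu+O(r^{\nu+1})$ for a constant $c>0$. The lowest nonzero coefficient of $-\sigma\dot W$ is therefore $ckG\,M(\zeta)$. By Lemma~\ref{lem:coeff} it is sos, which contradicts Lemma~\ref{lem:motzkin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
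For $n=1$, all nonnegative polynomials are sos, so all three properties hold. For $n=2$, Theorem~\ref{thm:sch} makes $(1+\|x\|^2)^k(-\dot V)$ sos for some $k$, which gives the property in (b). Dividing by this multiplier, which is the square of an analytic unit, gives the property in (c). The property in (a) fails for $n=2$ by Theorem~\ref{thm:planar}. For $n\geq3$, the properties in (a) and (b) fail by Example~\ref{ex:motzkin}, and the one in (c) fails by Theorem~\ref{thm:local}.
\end{proof}

\section{Undecidability of the existence of SOS Lyapunov functions}\label{sec:undec}

Let $F$ be a homogeneous cubic vector field in the variable $y\in\R^N$. Define its radial and tangential parts by
\[
a(y)=\langle y,F(y)\rangle,\qquad T(y)=\|y\|^2F(y)-a(y)\,y .
\]
These are homogeneous of degrees four and five, and $T$ is tangent to every sphere centered at the origin. We will use the following three results.

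\begin{theorem}[{Shevchenko, Liu, and Liu, \cite[Thm.~1.1 and Lemma~4.1]{SLL}}]\label{thm:SLL}
For every sufficiently large $N$, it is undecidable whether the origin is GAS for a homogeneous cubic vector field on $\R^N$ with rational coefficients. In any dimension, the origin is GAS for $F$ if and only if $\int a\,d\mu<0$ for every Borel probability measure $\mu$ on the unit sphere that is invariant under the flow of $T$.
\end{theorem}

\begin{theorem}[{Ahmadi and El Khadir, \cite[Thm.~3.1]{AE}}]\label{thm:AE}
If the origin is GAS for $F$, then there are an integer $j\geq0$ and a positive definite form $H$ of degree $2j+2$ such that $L_F\big(H/\|y\|^{2j}\big)<0$ for all $y\neq0$.
\end{theorem}

\begin{theorem}[Reznick, \cite{Rez}]\label{thm:rez}
If $H$ is a positive definite form, then $\|y\|^{2i}H$ is sos for all sufficiently large $i$.
\end{theorem}

From $F$ we build a system of the form (\ref{eq:general}) on $\R^{N+4}$. Take $z\in\R^2$, $w=(y,\rho)\in\R^N\times\R$, and $e=4$. Let $A$ be the sum of the absolute values of the coefficients of $a$, and set
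\begin{equation}\label{eq:data}
\begin{array}{lll}
q=z_1^2z_2^2,&\quad& g=(1+\rho^2)\,\big(T(y),\ \rho\,a(y)\big),\\[3pt]
c=\rho^2(\|y\|^2-1),&& p=\rho^2\|y\|^2M_0(z)-cq,\\[3pt]
\multicolumn{3}{l}{B=1+\|z\|^{10}+A\|y\|^4\rho^2(1+\rho^2)\,q.}
\end{array}
\end{equation}
Call the resulting vector field $f_F$. It has degree at most $13$, and its coefficients are rational and computable from those of $F$ when the latter are rational.

The idea is as follows. The inequality $M_0\geq 3q$ keeps $f_F$ stable for every $F$. By Lemma~\ref{lem:motzkin}, an sos certificate cannot use this inequality. It must compensate for the term $-cq$ through decrease along $g$, and this is possible exactly when $F$ is GAS.

\begin{proposition}\label{prop:reduction}
For every homogeneous cubic $F$, we have $\langle x,f_F(x)\rangle\leq-\|x\|^2$ for all $x$. The following are equivalent:
\begin{enumerate}
\item[(i)] the origin is GAS for $F$;
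\item[(ii)] $f_F$ has an sos Lyapunov function;
\item[(iii)] $f_F$ has a Lyapunov function $W$ such that $-\sigma\dot W$ is sos for some nondegenerate multiplier $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $m_1,m_2$ are quadratic monomials in $y$, then
\[
\|y\|^4\pm m_1m_2=\tfrac12(m_1\pm m_2)^2+\tfrac12(\|y\|^4-m_1^2)+\tfrac12(\|y\|^4-m_2^2)
\]
is sos. Hence $A\|y\|^4-a$ is sos. Since $\langle w,g\rangle=\rho^2(1+\rho^2)a$, the polynomial
\[
B_0:=B-1-\|z\|^{10}-q\langle w,g\rangle=(A\|y\|^4-a)\,\rho^2(1+\rho^2)\,q
\]
is sos as well. Also, $p=\rho^2\big(\|y\|^2(M_0-q)+q\big)\geq0$. The first claim now follows from the identity
\[
\langle x,f_F(x)\rangle=-\|x\|^2-r^2B_0-r^4p .
\]
It is clear that (ii) implies (iii).

\medskip
\noindent\emph{(i) implies (ii).} Take $H$ and $j$ from Theorem~\ref{thm:AE}. By Euler's identity and the relation $L_T\|y\|^2=0$,
\[
S:=-(L_TH+2aH)=-\|y\|^{2j+2}\,L_F\big(H/\|y\|^{2j}\big).
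\]
So $S$ is a positive definite form of degree $2j+6$. For small $\delta>0$, the forms
\[
H,\qquad S_1=S-\delta\|y\|^{2j+6},\qquad S_2=S-\delta\|y\|^4H
\]
are all positive definite. Replacing $(H,j)$ by $(\|y\|^{2i}H,\,j+i)$ multiplies each of them by $\|y\|^{2i}$. By Theorem~\ref{thm:rez}, we may therefore assume that all three are sos.

Choose an integer $\ell\geq2/\delta$, and let $\phi_\nu(s)=\ell\delta s^\nu-2s+2$ for $\nu\geq1$. Considering $s\leq1$ and $s\geq1$ separately shows that $\phi_\nu\geq0$ on $[0,\infty)$. A univariate polynomial with this property has the form $\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1$ sos. Hence $\phi_\nu(\|y\|^2)$ is sos.

Let $Q=1+\rho^2H$ and $G=Q^\ell$. Then $L_gQ=-\rho^2(1+\rho^2)S$, and so
\begin{align*}
-L_gG-2cG&=\rho^2Q^{\ell-1}\Big[\ell(1+\rho^2)S-2(\|y\|^2-1)(1+\rho^2H)\Big]\\
&=\rho^2Q^{\ell-1}\Big[\ell S_1+\phi_{j+3}(\|y\|^2)+\rho^2\big(\ell S_2+H\phi_2(\|y\|^2)\big)\Big]
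\end{align*}
is sos. The polynomials $G-1$ and $\langle w,\nabla G\rangle=\ell(2j+4)\rho^2HQ^{\ell-1}$ are sos too. Now define
\[
W=r^2G(w)+\|z\|^2+\|w\|^2=\|x\|^2+r^2(G-1).
\]
This polynomial is sos, positive definite, and radially unbounded. Differentiating along (\ref{eq:general}) gives
\begin{align*}
-\dot W=2\|x\|^2&+r^2\Big[2B(G-1)+2B_0+\langle w,\nabla G\rangle\Big]\\
&+r^4\Big[2\rho^2\|y\|^2M_0G+q\,(-L_gG-2cG)\Big].
\end{align*}
Both brackets are sos. Thus $W$ is an sos Lyapunov function.

\medskip
\noindent\emph{(iii) implies (i).} Suppose that (iii) holds and (i) fails. By Theorem~\ref{thm:SLL} and the ergodic decomposition, the flow $\varphi_\tau$ of $T$ on the unit sphere has an ergodic probability measure $\mu$ with $\int a\,d\mu\geq0$. Let $K$ be the support of $\mu$, and let
\[
C=\{sy:\ s>0,\ y\in K\},\qquad X=C\times\R .
\]
The set $K$ is invariant under $T$, and by homogeneity so is $C$. Hence $X$ is invariant under $\dot w=g(w)$ and under $\dot w=-w$. Since $W$ is radially unbounded, it is nonconstant on $\{w=0\}$. So Lemma~\ref{lem:key} provides an integer $k\geq1$ and a polynomial $G$, nonnegative and not identically zero on $X$, such that
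\[
\big(k\rho^2\|y\|^2G\big)M_0(z)+\big(-L_gG-kcG\big)z_1^2z_2^2
\]
is sos in $z$ for each $w\in X$. By Lemma~\ref{lem:motzkin},
\begin{equation}\label{eq:decay}
L_gG+kcG\leq0\quad\mbox{on }X.
\end{equation}

Write $G=\sum_i\rho^iG_i(y)$, and let $d$ be the largest index for which $G_d$ is not identically zero on $C$. For $i>d$, both $G_i$ and $L_TG_i$ vanish on $C$. Letting $\rho\to+\infty$ in the inequality $G\geq0$ and in (\ref{eq:decay}), we obtain
\[
G_d\geq0\quad\mbox{and}\quad L_TG_d+\big(d\,a+k(\|y\|^2-1)\big)G_d\leq0\qquad\mbox{on }C.
\]
Since $G_d(sy)$ is a polynomial in $s$, there is an $s>1$ for which $\Gamma(y):=G_d(sy)$ is not identically zero on $K$. By homogeneity, $(L_TG_d)(sy)=s^4L_T\Gamma(y)$ and $a(sy)=s^4a(y)$. Therefore
\[
L_T\Gamma\leq-(d\,a+\eta)\,\Gamma\quad\mbox{on }K,\qquad\mbox{where }\ \eta=k(s^2-1)/s^4>0.
\]
Integrating this inequality gives, for $y\in K$ and $\tau\geq0$,
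\[
0\leq\Gamma(\varphi_\tau y)\leq\Gamma(y)\exp\Big(-\eta\tau-d\int_0^\tau a(\varphi_\theta y)\,\mathrm{d}\theta\Big).
\]
By Birkhoff's ergodic theorem, the right side tends to zero as $\tau\to\infty$ for $\mu$-almost every $y$. Invariance of $\mu$ and dominated convergence then give $\int\Gamma\,d\mu=0$. As $\Gamma$ is continuous and nonnegative on the support $K$ of $\mu$, it vanishes on $K$. This contradicts the choice of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $N=n-4$ be large enough for Theorem~\ref{thm:SLL}. By Proposition~\ref{prop:reduction}, the computable map $F\mapsto f_F$ sends homogeneous cubic fields with rational coefficients into $\mathcal E_n$, and $f_F$ has an sos Lyapunov function exactly when $F$ is GAS. This proves undecidability.

For a given $f$ and a given degree bound, existence of an sos Lyapunov function is a first-order sentence over the reals, since (\ref{eq:sos}) can be written in terms of Gram matrices of known size. It is therefore decidable by Tarski's theorem. A computable bound on the minimum degree would thus decide existence, which we have just shown to be impossible.
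\end{proof}

By part (iii) of Proposition~\ref{prop:reduction}, the problem remains undecidable if the certificate for $-\dot W$ is allowed to use any nondegenerate multiplier.

\begin{thebibliography}{99}\small

\bibitem{AE} A.~A. Ahmadi and B.~El Khadir. On algebraic proofs of stability for homogeneous vector fields. arXiv:1803.01877, 2018.

\bibitem{AKP} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. In \emph{Proc. 50th IEEE Conference on Decision and Control}, 2011.

\bibitem{APcdc} A.~A. Ahmadi and P.~A. Parrilo. Converse results on existence of sum of squares Lyapunov functions. In \emph{Proc. 50th IEEE Conference on Decision and Control}, 2011.

\bibitem{AP} A.~A. Ahmadi and P.~A. Parrilo. Sum of squares certificates for stability of planar, homogeneous, and switched systems. arXiv:1801.00070, 2018.

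\bibitem{BR} A.~Bacciotti and L.~Rosier. \emph{Liapunov Functions and Stability in Control Theory}. Springer, 2nd edition, 2005.

\bibitem{Benoist} O.~Benoist. On the bad points of positive semidefinite polynomials. \emph{Math. Z.}, 300:3383--3403, 2022.

\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{LF} J.~Liu and M.~Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.

\bibitem{MacLane} S.~MacLane. A construction for absolute values in polynomial rings. \emph{Trans. Amer. Math. Soc.}, 40:363--395, 1936.

\bibitem{MN} P.~Mondal and T.~Netzer. How fast do polynomials grow on semialgebraic sets? \emph{J. Algebra}, 413:320--344, 2014.

\bibitem{Parrilo} P.~A. Parrilo. \emph{Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization}. PhD thesis, California Institute of Technology, 2000.

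\bibitem{PP} M.~M. Peet and A.~Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. \emph{IEEE Trans. Automat. Control}, 57:2281--2293, 2012.

\bibitem{Rez} B.~Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Math. Z.}, 220:75--97, 1995.

\bibitem{Rsurvey} B.~Reznick. Some concrete aspects of Hilbert's 17th problem. \emph{Contemp. Math.}, 253:251--272, 2000.

\bibitem{Sch} C.~Scheiderer. Sums of squares on real algebraic surfaces. \emph{Manuscripta Math.}, 119:395--410, 2006.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\bibitem{Stengle} G.~Stengle. Integral solution of Hilbert's seventeenth problem. \emph{Math. Ann.}, 246:33--39, 1979.

\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

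\end{thebibliography}

\end{document}
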